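# TWO-SIDED A POSTERIORI ERROR ESTIMATES IN $L^2(Q)$ FOR SPACE-TIME FINITE ELEMENT APPROXIMATION OF PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex distributed control problems for a linear parabolic equation with Lipschitz coefficients on a Lipschitz polyhedron in $\mathbb R^n$, $n\le3$. For convex domains, Li, Liu, Ma and Yan bounded the $L^2$ error of the control, state and co-state from above by a residual estimator. We construct an estimator that bounds the same error from above and, up to oscillation, from below. It applies to every conforming shape regular simplicial space-time mesh, and the domain need not be convex. It also covers the backward Euler scheme with arbitrary time steps, if consecutive meshes have a shape regular common refinement. The estimator combines residual terms carrying smaller weights with finitely many multilevel averages of the residual. If the domain is convex or two-dimensional, the averaging functions are explicit. For piecewise polynomial residuals on simplicial meshes, the work is then linear in the number of elements, up to powers of the logarithm of the smallest mesh size. We also prove that a nonlocal term is necessary: on uniform meshes of size $h$, the upper and lower bounds of any local estimator differ by a factor of at least $c/h$.

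**Subject classification.** 49J20, 65M15, 65M60.

**Keywords.** parabolic optimal control, space-time finite elements, a posteriori error analysis, lower error bounds, multilevel estimators

## 1. Introduction

The optimality system of a parabolic control problem couples a forward equation with a backward one. It is therefore natural to discretize it on a mesh of the whole cylinder $Q=\Omega\times(0,T)$, which can be refined locally in space and time; see [13, 14, 15], and [22] for the state equation alone. Such refinement relies on an a posteriori error estimator. An upper error bound justifies stopping the computation, and a lower bound shows that the estimator does not call for needless refinement.

Upper bounds for time-stepping approximations of these problems were obtained in [17, 18]. Li, Liu, Ma and Yan [15] treated an obstacle constraint, both for the backward Euler scheme and for a Galerkin scheme on isotropic simplicial meshes of $Q$. For convex $\Omega$, their Theorems 3.1 and 4.1 give upper bounds for
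$$
E=\|u-u_h\|_{L^2}+\|y-y_h\|_{L^2(Q)}+\|p-p_h\|_{L^2(Q)},
$$
where $u,y,p$ are the control, state and co-state. They give no lower bound. We shall see that their space-time estimator can exceed $E$ by a factor of order $h^{-1}$.

Two-sided estimates are known in several related settings. Kohls, Rösch and Siebert [12] reduce the question for control constrained problems to the same question for linear equations; see also [8]. For parabolic equations on time-slab meshes, Verfürth [24] proved upper and lower bounds in Lebesgue norms, which match when the time step is comparable to $h^2$. In $L^2(H^1)\cap H^1(H^{-1})$ no such coupling is needed [5]. Gantner, Smeets and Stevenson [7] treat that norm on locally refined prismatic meshes, using an auxiliary partition whose size is not in general proportional to that of the mesh. For control problems, Sun, Ge and Liu [23] give upper and lower bounds for the backward Euler scheme with an integral constraint. Führer and Karkulik [6] obtain a reliable and efficient estimator for a least-squares method, in the stronger norm of a first-order system. To our knowledge, no two-sided estimate of $E$ is available on unstructured space-time meshes, even for the heat equation without control.

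In this paper we construct an estimator $\mathcal E$ satisfying
$$
cE\le\mathcal E\le C(E+\operatorname{osc})
$$
on all conforming shape regular simplicial meshes of $Q$. The oscillation vanishes when the residuals are piecewise polynomials of a fixed degree. Where [15, Theorem 4.1] applies, $\mathcal E$ is at most a constant times the estimator given there. The estimate also holds for the backward Euler scheme, for general convex control constraints, and on nonconvex polyhedra. On nonconvex three-dimensional domains our test functions are not explicit, and we make no claim about the cost in that case.

The difficulty is that the dual solution has two derivatives in $x$ but only one in $t$, whereas the mesh treats the variables alike. We therefore test the residual on boxes of width $\rho$ and height $\rho^2$. The scales below the local mesh size are replaced by residual terms whose weights depend on the inclination of the faces. The other scales are retained and integrated exactly in time. Measuring a residual by multilevel coefficients is an established idea [1, 10, 20]. What we add is this truncation on meshes unrelated to the parabolic scaling, the matching lower bound, and a proof that the nonlocal part cannot be avoided.

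The paper is organized as follows. Section 2 describes the problem and the two schemes. Section 3 constructs the test functions, and Section 4 proves the two-sided estimate. Section 5 deals with the evaluation of the estimator. Section 6 gives an example that rules out local estimators.

Throughout, $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz polyhedron. We write $\|\cdot\|_S$ for the norm of $L^2(S)$, omitting $S$ when it is clear, and $\|\cdot\|_k$, $|\cdot|_k$ for the norm and seminorm of $H^k$. The operators $\nabla$ and $\operatorname{div}$ act in $x$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ is independent of $f$, $y_0$ and the discrete functions, and depends on the meshes only through shape regularity. We write $a\simeq b$ if $a\lesssim b\lesssim a$.

## 2. Approximation Schemes for the Control Problem

Let $X=L^2(\Omega_U\times(0,T))$, where $\Omega_U$ is the control domain. Let $K\subset X$ be nonempty, closed and convex, and let $B:X\to L^2(Q)$ be bounded and linear. Let $A\in W^{1,\infty}(\Omega)^{n\times n}$ be uniformly positive definite, and put $a(v,w)=(A\nabla v,\nabla w)$. Let $G$ and $H$ be convex functionals on $L^2(Q)$ and $X$ with Lipschitz continuous gradients, and assume that $H'$ is strongly monotone.

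For $f\in L^2(Q)$ and $y_0\in L^2(\Omega)$ we minimize $G(y)+H(u)$ over $u\in K$, subject to
$$
\partial_ty-\operatorname{div}(A\nabla y)=f+Bu,\qquad y(0)=y_0. \tag{2.1}
$$
All equations are understood weakly, with zero values on $\partial\Omega\times(0,T)$. The unique solution is characterized [16] by (2.1) and
$$
-\partial_tp-\operatorname{div}(A^*\nabla p)=G'(y),\qquad p(T)=0, \tag{2.2}
$$
$$
(H'(u)+B^*p,v-u)_X\ge0\qquad\forall v\in K. \tag{2.3}
$$
This includes the setting of [15, Theorem 4.1], where $K=\{v\ge\alpha\}$.

We use two types of partitions of $Q$.

* **(S)** A conforming shape regular partition into $(n+1)$-simplices $\tau$. We put $d_\tau=h_\tau=\operatorname{diam}\tau$.
* **(P)** A partition into prisms $\tau=\tau_x\times(t_{i-1},t_i)$, where for each $i$ the simplices $\tau_x$ form a conforming shape regular mesh of $\Omega$. We put $h_\tau=\operatorname{diam}\tau_x$, $k_i=t_i-t_{i-1}$ and $d_\tau=\min(h_\tau,k_i^{1/2})$.

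On a partition of type (S), let $W^h$ consist of the continuous piecewise polynomials of degree at most $m$ that vanish on the lateral boundary. Let $K^h\subset K$ be a nonempty closed convex set of discrete controls. The space-time scheme of [15] determines the unique $(y_h,p_h,u_h)\in W^h\times W^h\times K^h$ such that
$$
\begin{aligned}
\int_0^T\big((\partial_ty_h,w)+a(y_h,w)\big)\,dt+(y_h(0)-y_0,w(0))&=(f+Bu_h,w)_Q,\\
\int_0^T\big(-(\partial_tp_h,w)+a(w,p_h)\big)\,dt+(p_h(T),w(T))&=(G'(y_h),w)_Q,\\
(H'(u_h)+B^*p_h,v-u_h)_X&\ge0
\end{aligned}\tag{2.4}
$$
for all $w\in W^h$ and $v\in K^h$.

For the backward Euler scheme of [15], let $y_h$ and $p_h$ be the continuous, piecewise linear interpolants in time of the discrete states and co-states. We assume that consecutive spatial meshes have a conforming shape regular common refinement, as they do when all are generated by bisection from one initial mesh. Then $y_h$ and $p_h$ are piecewise polynomials on partitions of type (P).

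Our error estimate uses only the following property of the two schemes.

**(H)** $u_h\in X$, and each of $y_h,p_h$ is continuous on $\overline Q$, vanishes on the lateral boundary, and is piecewise polynomial on a partition of type (S) or (P).

The two partitions may differ. Since (H) contains no discrete equation, it also covers inexact solutions and stabilized schemes.

## 3. Multilevel Families of Test Functions

Let $A_s=(A+A^*)/2$. Let $\mathcal A=-\operatorname{div}(A_s\nabla\,\cdot\,)$ be the positive self-adjoint operator in $L^2(\Omega)$ with domain
$$
V=\{v\in H_0^1(\Omega):\operatorname{div}(A_s\nabla v)\in L^2(\Omega)\}.
$$
The space $H^2\cap H_0^1$ is continuously embedded in $V$. Put $\rho_j=2^{-j}\sqrt T$ for $j\ge0$. Given finite families $\Psi_j\subset V$ and a functional $\Phi\in H^{-1}(\Omega)$, set
$$
[\Phi]_j^2=\sum_{\psi\in\Psi_j}\Phi(\psi)^2,\qquad
N_J(\Phi)^2=\sup_{0\ne v\in V}\frac{\Phi(v)^2}{\|\mathcal Av\|^2+\rho_J^{-4}\|v\|^2}.
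$$
We call $(\Psi_j)_{j\ge0}$ *admissible* if the following hold with constants independent of the level.

* **(A1)** Each $\psi\in\Psi_j$ satisfies $|\psi|\lesssim\rho_j^{-n/2}$ and vanishes outside a cube $D_\psi$ of side $C\rho_j$. The cubes of one level have bounded overlap.
* **(A2)** $\sum_{j\ge J}\rho_j^4[\Phi]_j^2\simeq N_J(\Phi)^2$ for all $J\ge0$ and $\Phi\in H^{-1}(\Omega)$.

The families constructed below depend only on $\Omega$, $T$ and $A_s$.

We begin with splines multiplied by local polynomials, in the spirit of [11, 19]. Let $\theta$ be the tensor product cubic B-spline supported in $[-2,2]^n$. For $\lambda\in\mathbb Z^n$ put $\theta_{j\lambda}(x)=\theta(x/\rho_j-\lambda)$, and let $D_{j\lambda}$ be its support. Then $\sum_\lambda\theta_{j\lambda}=1$ and
$$
\theta_{j\lambda}=\sum_{\lambda'}b_{\lambda'-2\lambda}\theta_{j+1,\lambda'},\qquad b_\lambda\ge0,\qquad\sum_\lambda b_{\lambda'-2\lambda}=1, \tag{3.1}
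$$
where $b_{\lambda'-2\lambda}\ne0$ implies $D_{j+1,\lambda'}\subset D_{j\lambda}$.

Write $\partial\Omega$ as a finite union of closed convex $(n-1)$-dimensional polytopes, called sides. Let $I_j=\{\lambda:D_{j\lambda}\cap\Omega\ne\emptyset\}$. Let $\Pi_{j\lambda}$ be the space of polynomials of degree at most two that vanish on every side meeting $D_{j\lambda}$. The *spline functions* of level $j$ are the products $\theta_{j\lambda}q$, where $\lambda\in I_j$ and $q$ runs through an $L^2(D_{j\lambda})$-orthonormal basis of $\Pi_{j\lambda}$. They vanish on $\partial\Omega$ and satisfy (A1).

In an expansion $\sum_j\sum_\psi c_\psi\psi$, we denote by $|c_j|$ the Euclidean norm of the coefficients of level $j$.

**Lemma 3.1.** *(a) Every finite sum $v$ of spline functions satisfies $\|v\|_2^2\lesssim\sum_j\rho_j^{-4}|c_j|^2$.*

*(b) For every $J\ge0$, each $v\in H^2\cap H_0^1$ has an expansion in spline functions of levels $j\ge J$, convergent in $H^2(\Omega)$, with*
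$$
\sum_{j\ge J}\rho_j^{-4}|c_j|^2\lesssim\|v\|_2^2+\rho_J^{-4}\|v\|^2.
$$

*Proof.* (a) The part $v_j$ of level $j$, regarded as a function on $\mathbb R^n$, satisfies $\|v_j\|_k\lesssim\rho_j^{-k}|c_j|$ for $0\le k\le3$. Hence, for $i\le j$,
$$
|(v_i,v_j)_{H^2(\mathbb R^n)}|\lesssim\|v_i\|_3\|v_j\|_1\lesssim2^{i-j}\,\rho_i^{-2}|c_i|\,\rho_j^{-2}|c_j|.
$$
Summing over $i$ and $j$ proves (a).

(b) Extend $v$ to $\mathbb R^n$ by an operator that is bounded in both $L^2$ and $H^2$ [21]. Let $D^*_{j\lambda}$ be the cube concentric with $D_{j\lambda}$ and of twice its side. Let $\pi_{j\lambda}$ be the $L^2(D^*_{j\lambda})$-projection onto the space $P_2$ of polynomials of degree at most two. Put
$$
e_j(v)^2=\sum_{\lambda\in I_j}\Big(\|v-\pi_{j\lambda}v\|_{D^*_{j\lambda}}^2+\rho_j^2\|\nabla(v-\pi_{j\lambda}v)\|_{D^*_{j\lambda}}^2\Big).
$$
By the Bramble–Hilbert lemma, the seminorm $e_j$ satisfies $e_j(w)\lesssim\rho_j|w|_1$ and $e_j(w)\lesssim\rho_j^3|w|_3$. Splitting the Fourier transform of $v$ at $|\xi|=1/\rho_j$ gives
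$$
\sum_j\rho_j^{-4}e_j(v)^2\lesssim\int_{\mathbb R^n}\sum_j\min\big(|\rho_j\xi|^2,|\rho_j\xi|^{-2}\big)|\xi|^4|\hat v|^2\,d\xi\lesssim\|v\|_2^2. \tag{3.2}
$$

To impose the boundary condition, we show that
$$
\inf_{q'\in\Pi_{j\lambda}}\|q-q'\|_{D_{j\lambda}}^2\lesssim\rho_j\|q\|^2_{\partial\Omega\cap D^*_{j\lambda}}\qquad\forall q\in P_2. \tag{3.3}
$$
This is trivial if no side meets $D_{j\lambda}$. Otherwise let $\Gamma_i$ be the sides that meet it, and $L_i$ their hyperplanes. There are finitely many possible collections of sides, so we may fix one. By convexity of $\Gamma_i$, the set $\Gamma_i\cap D^*_{j\lambda}$ contains a ball of $L_i$ of radius $c\rho_j$.

If the $L_i$ have no common point, then $\inf_x\max_i\operatorname{dist}(x,L_i)>0$. Thus $\rho_j\ge c$, which leaves finitely many pairs $(j,\lambda)$. For each of them, (3.3) holds by finite dimensionality, since its right side vanishes only if $q\in\Pi_{j\lambda}$.

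If the $L_i$ have a common point, then $\operatorname{dist}(x,\bigcap_iL_i)\lesssim\max_i\operatorname{dist}(x,L_i)$. So some common point $x_0$ lies within $C\rho_j$ of $D_{j\lambda}$. The substitution $x=x_0+\rho_j\hat x$ turns the $L_i$ into fixed hyperplanes $\hat L_i$ through the origin, and $\Pi_{j\lambda}$ into a fixed space $\hat\Pi$. The sum of the $L^2$ norms over the unit balls of the $\hat L_i$ is a norm on $P_2/\hat\Pi$. On polynomials, each of these norms is uniformly equivalent to the norm over any ball of $\hat L_i$ of radius $c$ within distance $C$ of the origin. Scaling back proves (3.3).

Now take $q=\pi_{j\lambda}v$ in (3.3). On $\partial\Omega$ we have $q=q-v$. The scaled trace inequality on hyperplane sections of $D^*_{j\lambda}$ therefore yields $q_{j\lambda}\in\Pi_{j\lambda}$ with
$$
\sum_{\lambda\in I_j}\|v-q_{j\lambda}\|_{D_{j\lambda}}^2\lesssim e_j(v)^2.
$$
In particular, $v^j=\sum_{\lambda\in I_j}\theta_{j\lambda}q_{j\lambda}$ tends to $v$ in $L^2(\Omega)$. By (3.1), we have in $\Omega$
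$$
v^{j+1}-v^j=\sum_{\lambda'\in I_{j+1}}\theta_{j+1,\lambda'}\sum_\lambda b_{\lambda'-2\lambda}(q_{j+1,\lambda'}-q_{j\lambda}).
$$
Whenever $b_{\lambda'-2\lambda}\ne0$ in this sum, $\lambda\in I_j$ and $\Pi_{j\lambda}\subset\Pi_{j+1,\lambda'}$. Hence $v^{j+1}-v^j$ is a combination of spline functions of level $j+1$, with $|c_{j+1}|\lesssim e_j(v)+e_{j+1}(v)$. The coefficients of $v^J$ satisfy $|c_J|\lesssim\|v\|+e_J(v)$. By (3.2), the expansion $v=v^J+\sum_{j\ge J}(v^{j+1}-v^j)$ has the required bound, and it converges in $H^2$ by (a). $\square$

We next recall two regularity results. If $\Omega$ is convex, then $V=H^2\cap H_0^1$ with equivalent norms [9, Theorem 3.2.1.2].

For $n=2$, consider a reentrant corner, placed at the origin. Let $(r,\vartheta)$ be polar coordinates of $A_s(0)^{-1/2}x$ in which the corner occupies $0<\vartheta<\pi/\gamma$. Then $1/2<\gamma<1$, and we put $S=r^\gamma\sin\gamma\vartheta$. Let $\chi$ be a $C^2$ cutoff function, piecewise polynomial on a square grid and equal to one near the origin. Define the *corner functions*
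$$
\psi_j(x)=\rho_j^{-1}(\chi S)(x/\rho_j),\qquad j\ge0.
$$
The support of $\chi$ is taken so small that the functions of different corners are supported in disjoint discs, in each of which $\Omega$ is a sector. Then $V$ is the topological direct sum of $H^2\cap H_0^1$ and the span of the functions $\psi_0$, one for each reentrant corner [9, Section 5.2].

**Lemma 3.2.** *If $\Omega$ is convex, the spline functions form an admissible family. If $n=2$, the spline functions together with the corner functions form an admissible family.*

*Proof.* Property (A1) is clear. For (A2) it suffices to prove that
$$
\|\mathcal Av\|^2+\rho_J^{-4}\|v\|^2\lesssim\sum_{j\ge J}\rho_j^{-4}|c_j|^2 \tag{3.4}
$$
for finite sums over levels $j\ge J$, and that each $v\in V$ has an expansion over these levels, convergent in $H^1$, satisfying the reverse inequality. Indeed, the choice $c_\psi=\rho_j^4\Phi(\psi)$ in (3.4) bounds the partial sums in (A2) by $CN_J(\Phi)^2$. The expansion and the Cauchy–Schwarz inequality give the converse.

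The $L^2$ part of (3.4) follows from $\|v\|\lesssim\sum_{j\ge J}|c_j|$. Lemma 3.1 then settles the convex case.

For a corner function,
$$
|\mathcal A\psi_j|\lesssim|\operatorname{div}(A_s(0)\nabla\psi_j)|+|x||D^2\psi_j|+|\nabla\psi_j|.
$$
The first term has $L^2$ norm $O(\rho_j^{-2})$ and is supported where $|x|\simeq\rho_j$. These annuli have bounded overlap. The other terms have norm $O(\rho_j^{-1})$, and $\sum_j\rho_j^{-1}|c_j|\lesssim(\sum_j\rho_j^{-4}|c_j|^2)^{1/2}$. This proves (3.4).

We construct the expansion for one reentrant corner; several corners are treated one at a time. Write $v=v_0+b\,\chi(\cdot/\rho_0)S$ with $b\in\mathbb R$ and $\|v_0\|_2\lesssim\|\mathcal Av\|$. On the sector $\Omega\cap\{|x|<c\rho_J\}$, the $L^2$ distance of $S$ from the affine functions is a positive constant times $\rho_J^{1+\gamma}$, by homogeneity. That of $v_0$ is at most $C\rho_J^2\|v_0\|_2$. Hence $\tilde b=b\rho_J^{1+\gamma}$ satisfies
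$$
|\tilde b|\lesssim\|v\|+\rho_J^2\|\mathcal Av\|.
$$
The function
$$
\tilde v=v-\tilde b\psi_J=v_0+b\big(\chi(\cdot/\rho_0)-\chi(\cdot/\rho_J)\big)S
$$
lies in $H^2\cap H_0^1$. Since $\gamma<1$, it satisfies $\|\tilde v\|_2\lesssim\|\mathcal Av\|+\rho_J^{-2}|\tilde b|$, and clearly $\|\tilde v\|\lesssim\|v\|+|\tilde b|$. Applying Lemma 3.1(b) to $\tilde v$ completes the proof. $\square$

For the remaining domains we use functions of $\mathcal A$, following the ideas of [2, 3]. We need two standard facts. First, $\cos(t\sqrt{\mathcal A})$ enlarges supports by a distance of at most $C|t|$. Second, $\|e^{-t\mathcal A}\|_{L^2\to L^\infty}\lesssim t^{-n/4}$; see [4]. Put
$$
\hat\kappa(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2.
$$

**Lemma 3.3.** *An admissible family exists on every Lipschitz polyhedron in $\mathbb R^n$, $n\le3$.*

*Proof.* Let $S_j=\hat\kappa(\rho_j\sqrt{\mathcal A})^2$. For each cube $D$ of the grid of width $\varepsilon\rho_j$ that meets $\Omega$, put $\psi=|D|^{-1/2}S_j1_{D\cap\Omega}$. The number $\varepsilon>0$ is fixed below.

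Since $\hat\kappa^2$ is the Fourier transform of the univariate cubic B-spline, $S_j$ is an average of the operators $\cos(t\sqrt{\mathcal A})$ over $|t|\le2\rho_j$. This gives the support property in (A1). The pointwise bound follows from $\|(1+\rho_j^2\mathcal A)\psi\|\lesssim1$ and
$$
\|(1+\rho_j^2\mathcal A)^{-1}\|_{L^2\to L^\infty}\lesssim\int_0^\infty e^{-t}(\rho_j^2t)^{-n/4}\,dt\lesssim\rho_j^{-n/2}.
$$

Extend $S_j\Phi\in H_0^1(\Omega)$ by zero. Then $[\Phi]_j$ is the norm of its $L^2$-projection onto the piecewise constants on the grid. By the Poincaré inequality,
$$
0\le\|S_j\Phi\|^2-[\Phi]_j^2\le C\varepsilon^2\|\rho_j\sqrt{\mathcal A}\,S_j\Phi\|^2. \tag{3.5}
$$
We have $\hat\kappa\ge c$ on $[0,1]$ and $\hat\kappa(\xi)\le\min(1,4\xi^{-2})$. Summing geometric series gives, for $\xi>0$,
$$
\sum_{j\ge J}\rho_j^4\hat\kappa(\rho_j\xi)^4\simeq\sum_{j\ge J}\rho_j^4(1+\rho_j^2\xi^2)\hat\kappa(\rho_j\xi)^4\simeq(\xi^4+\rho_J^{-4})^{-1}.
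$$
Moreover, $N_J(\Phi)=\|(\mathcal A^2+\rho_J^{-4})^{-1/2}\Phi\|$. Multiply (3.5) by $\rho_j^4$, sum over $j\ge J$, and apply the spectral theorem. This gives
$$
(c-C\varepsilon^2)N_J(\Phi)^2\le\sum_{j\ge J}\rho_j^4[\Phi]_j^2\le CN_J(\Phi)^2.
$$
Thus (A2) holds for a small fixed $\varepsilon$. $\square$

## 4. Two-Sided A posteriori Error Estimates for Both Schemes

We first reduce the problem to two linear equations, by the argument of [12]. Let $P_K$ be the projection of $X$ onto $K$, and put
$$
g_h=H'(u_h)+B^*p_h,\qquad\zeta=\|u_h-P_K(u_h-g_h)\|_X.
$$
For the obstacle constraint, $\zeta=\|\min(u_h-\alpha,g_h)\|_X$.

**Lemma 4.1.** *Let $\tilde y$ solve (2.1) with $u_h$ in place of $u$, and let $\tilde p$ solve (2.2) with $y_h$ in place of $y$. Then*
$$
E\simeq\zeta+\|\tilde y-y_h\|_Q+\|\tilde p-p_h\|_Q.
$$

*Proof.* Denote the right side by $E'$. The gradient $\mathcal J'$ of the reduced cost functional is Lipschitz continuous and strongly monotone on $X$. Stability of (2.2) gives $\|\mathcal J'(u_h)-g_h\|\lesssim E'$.

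Let $v=P_K(u_h-g_h)$, so that $\|v-u_h\|=\zeta$ and $(g_h+v-u_h,v-u)\le0$. By (2.3),
$$
c\|v-u\|^2\le(\mathcal J'(v),v-u)\le(\mathcal J'(v)-g_h+u_h-v,v-u)\lesssim E'\|v-u\|.
$$
Hence $\|u-u_h\|\lesssim E'$. The stability estimates
$$
\|y-\tilde y\|\lesssim\|u-u_h\|,\qquad\|p-\tilde p\|\lesssim\|y-y_h\|
$$
now give $E\lesssim E'$. They also bound the last two terms of $E'$ by $CE$. Finally, $u=P_K(u-H'(u)-B^*p)$ and $P_K$ is nonexpansive, so $\zeta\lesssim E$. $\square$

It remains to estimate $\|z-z_h\|_Q$, where $z_h$ is as in (H) and
$$
\partial_tz-\operatorname{div}(A\nabla z)=F\in L^2(Q),\qquad z(0)=z_0\in L^2(\Omega).
$$
For the state, $(z_h,F,z_0)=(y_h,f+Bu_h,y_0)$. For the co-state we reverse time, replace $A$ by $A^*$, and take $(p_h,G'(y_h),0)$. The operator $\mathcal A$ is the same in both cases.

By a *face* $l$ we mean an interior face in case (S), an interior lateral face in case (P), or a face lying in $\overline\Omega\times\{0\}$. Faces of the last kind are called initial. Let $\nu=(\nu_x,\nu_t)$ be a unit normal of $l$, and let $d_l$ be the minimum of $d_\tau$ over the adjacent elements. Elements and faces together are called *cells*, denoted by $\sigma$. Their residuals are
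$$
\begin{aligned}
r_\tau&=F-\partial_tz_h+\operatorname{div}(A\nabla z_h),\\
r_l&=(A\nabla z_h|_{\tau_2}-A\nabla z_h|_{\tau_1})\cdot\nu_x&&\text{if $l$ is interior and $\nu$ points from $\tau_1$ to $\tau_2$},\\
r_l&=z_0-z_h(0)&&\text{if $l$ is initial}.
\end{aligned}
$$
We introduce the weights
$$
w_\tau=d_\tau^4,\qquad w_l=\frac{d_l^3}{d_l+|\nu_x|}. \tag{4.1}
$$
Fix any degree $m'\ge0$, and let $\bar r_\sigma$ be the $L^2(\sigma)$-projection of $r_\sigma$ onto the polynomials of degree at most $m'$. The local part of the estimator and the oscillation are
$$
\eta^2=\sum_\sigma w_\sigma\|r_\sigma\|_\sigma^2,\qquad\operatorname{osc}^2=\sum_\sigma w_\sigma\|r_\sigma-\bar r_\sigma\|_\sigma^2. \tag{4.2}
$$

Next fix an admissible family. Let $\kappa_j(t)=\rho_j^{-2}\max(0,1-|t|/\rho_j^2)$, and define the reflected kernel
$$
\beta_j(s,t)=\kappa_j(s-t)+\kappa_j(s+t)-\kappa_j(2T-s-t),\qquad s,t\in[0,T].
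$$
It is symmetric, and it vanishes if $t=T$ or $|s-t|\ge\rho_j^2$. For $\psi\in\Psi_j$ put
$$
M_\psi(s)=\sum_{\sigma:\,d_\sigma<\rho_j}\int_\sigma r_\sigma(x,t)\psi(x)\beta_j(s,t).
$$
The multilevel part of the estimator is
$$
\mu^2=\sum_{j\ge0}\rho_j^4\sum_{\psi\in\Psi_j}\int_0^TM_\psi(s)^2\,ds. \tag{4.3}
$$
This sum is finite, because $M_\psi=0$ when $\rho_j\le\min_\tau d_\tau$. For the analysis, let $\overline M_\psi$ and $\overline\mu$ be the same quantities without the restriction $d_\sigma<\rho_j$.

Define
$$
Z=\{\varphi\in L^2(0,T;V)\cap H^1(0,T;L^2(\Omega)):\varphi(T)=0\},\qquad\|\varphi\|_Z^2=\|\mathcal A\varphi\|_Q^2+\|\partial_t\varphi\|_Q^2.
$$
Since $Z\subset H^1(Q)$, the residual $R(\varphi)=\sum_\sigma\int_\sigma r_\sigma\varphi$ is a bounded functional on $Z$.

**Lemma 4.2.** *We have $\|z-z_h\|_Q\simeq\|R\|_{Z^*}$.*

*Proof.* Let $\mathcal L\varphi=-\partial_t\varphi-\operatorname{div}(A^*\nabla\varphi)$. Green's formula on the elements and the equation for $z$ give
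$$
R(\varphi)=\int_0^T\big((F-\partial_tz_h,\varphi)-a(z_h,\varphi)\big)\,dt+(z_0-z_h(0),\varphi(0))=(z-z_h,\mathcal L\varphi)_Q.
$$
It suffices to note that $\mathcal L:Z\to L^2(Q)$ is an isomorphism. For $A=A_s$ this follows by expansion in eigenfunctions of $\mathcal A$. As $A$ is Lipschitz, its skew part contributes only a first-order term with bounded coefficients, which the energy estimate controls in $L^2(Q)$. $\square$

**Lemma 4.3.** *We have $\|R\|_{Z^*}\simeq\overline\mu$.*

*Proof.* Let $\omega_i=(i+\tfrac12)\pi/T$ and $\phi_i(t)=\sqrt{2/T}\cos\omega_it$ for $i\ge0$. These functions form an orthonormal basis of $L^2(0,T)$. The space $Z$ consists of the series $\varphi=\sum_iv_i\phi_i$ for which
$$
\|\varphi\|_Z^2=\sum_i\big(\|\mathcal Av_i\|^2+\omega_i^2\|v_i\|^2\big)
$$
is finite. Define $\Phi_i\in H^{-1}(\Omega)$ by $\Phi_i(v)=R(v\phi_i)$. Since $\rho_0^2\omega_i>1$, there is a unique $J_i\ge1$ with $1/4<\rho_{J_i}^2\omega_i\le1$. It follows that
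$$
\|R\|_{Z^*}^2\simeq\sum_iN_{J_i}(\Phi_i)^2. \tag{4.4}
$$

Each $\phi_i$ is even about $0$ and odd about $T$, and $\rho_j^2\le T$. Therefore
$$
\int_0^T\beta_j(s,t)\phi_i(s)\,ds=\int_{\mathbb R}\kappa_j(s-t)\phi_i(s)\,ds=\hat\kappa(\rho_j^2\omega_i)\phi_i(t).
$$
By Parseval's identity,
$$
\overline\mu^2=\sum_i\sum_j\hat\kappa(\rho_j^2\omega_i)^2\rho_j^4[\Phi_i]_j^2. \tag{4.5}
$$

Fix $i$ and write $J=J_i$. For $j\ge J$ we have $\hat\kappa(\rho_j^2\omega_i)\simeq1$. By (A2), these levels contribute a quantity equivalent to $N_J(\Phi_i)^2$. For $j<J$, property (A2) and the definition of $N_j$ give
$$
\rho_j^4[\Phi_i]_j^2\lesssim N_j(\Phi_i)^2\le16^{J-j}N_J(\Phi_i)^2,
$$
while $\hat\kappa(\rho_j^2\omega_i)^2\lesssim16^{-2(J-j)}$. These levels thus contribute at most $CN_J(\Phi_i)^2$. Comparing (4.4) with (4.5) proves the lemma. $\square$

The next two lemmas explain the weights (4.1). They are large enough to control the omitted scales, and small enough to be controlled by the error.

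**Lemma 4.4.** *We have $|\overline\mu-\mu|\lesssim\eta$.*

*Proof.* Fix $\psi\in\Psi_j$ and $s\in[0,T]$, and write $\rho=\rho_j$. The function $\psi(x)\beta_j(s,t)$ is bounded by $C\rho^{-n/2-2}$ and is supported in the box
$$
P=D_\psi\times[s-\rho^2,s+\rho^2],
$$
whose diameter is at most $C\rho$.

Only a bounded number of cells with $d_\sigma\ge\rho$ meet $P$. In case (S), shrink such an element by the factor $\rho/h_\tau$ towards one of its points in $P$. The resulting subsets have disjoint interiors, have volume at least $c\rho^{n+1}$, and lie within distance $\rho$ of $P$. In case (P), at most four time intervals of length at least $\rho^2$ meet $P$, and the same argument applies to each spatial mesh. A face with $d_l\ge\rho$ belongs to an element with $d_\tau\ge\rho$, so the bound extends to faces.

For an element, $|\tau\cap P|\lesssim\rho^{n+2}$. For a face, projection along each coordinate axis gives
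$$
|l\cap P|\lesssim\frac{\rho^{n+2}}{\rho|\nu_x|+\rho^2|\nu_t|}\lesssim\frac{\rho^{n+1}}{\rho+|\nu_x|},
$$
where we used $|\nu_x|+|\nu_t|\ge1$ and $\rho\le\sqrt T$. By the Cauchy–Schwarz inequality,
$$
|\overline M_\psi(s)-M_\psi(s)|^2\lesssim\rho^{-n-4}\sum_{d_\sigma\ge\rho}|\sigma\cap P|\,\|r_\sigma\|_{\sigma\cap P}^2.
$$
By (A1), $\sum_{\psi\in\Psi_j}\int_0^T\|r_\sigma\|^2_{\sigma\cap P}\,ds\lesssim\rho^2\|r_\sigma\|_\sigma^2$. The triangle inequality in the norm (4.3) now yields
$$
|\overline\mu-\mu|^2\lesssim\sum_\tau\|r_\tau\|_\tau^2\sum_{\rho_j\le d_\tau}\rho_j^4+\sum_l\|r_l\|_l^2\sum_{\rho_j\le d_l}\frac{\rho_j^3}{\rho_j+|\nu_x|}.
$$
Since $\rho/(\rho+|\nu_x|)$ is nondecreasing in $\rho$, the inner sums are at most $Cw_\tau$ and $Cw_l$. $\square$

**Lemma 4.5.** *We have $\eta\lesssim\|R\|_{Z^*}+\operatorname{osc}$.*

*Proof.* We use Verfürth's bubble function technique [25], with face bubbles whose thickness depends on the inclination of the face. Put
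$$
\delta_\tau=1,\qquad\delta_l=d_l(d_l+|\nu_x|),
$$
so that $w_\sigma=d_\sigma^4/\delta_\sigma$. Let $b_\sigma$ be the affine transplant to $\sigma$ of a fixed smooth, nonnegative, nonzero function with compact support in the interior of the reference cell.

For an element set $\varphi_\tau=b_\tau\bar r_\tau$. For a face, fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and set
$$
\varphi_l(\mathbf x+\xi\nu)=(b_l\bar r_l)(\mathbf x)\,\chi\big(\xi/(\varepsilon\delta_l)\big),\qquad\mathbf x\in l,\ \xi\in\mathbb R.
$$
These functions are extended by zero and restricted to $\overline Q$. We have $\delta_l\lesssim d_l$, and $\delta_l=d_l^2\le k_1$ for an initial face of type (P). By shape regularity, we can therefore fix $\varepsilon>0$ so that $\varphi_l$ is supported in the union of the relative interior of $l$ and the interiors of the adjacent elements. In particular, all $\varphi_\sigma$ belong to $Z$.

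We claim that
$$
\int_\sigma\bar r_\sigma\varphi_\sigma\gtrsim\|\bar r_\sigma\|_\sigma^2,\qquad
\|\varphi_\sigma\|_\sigma\lesssim\|\bar r_\sigma\|_\sigma,\qquad
\|\varphi_\sigma\|_Q+d_\sigma^2\|\varphi_\sigma\|_Z\lesssim\delta_\sigma^{1/2}\|\bar r_\sigma\|_\sigma. \tag{4.6}
$$
The first two bounds follow from norm equivalence on the reference cell. By scaling, each spatial derivative falling on $b_\sigma\bar r_\sigma$ costs at most $C/d_\sigma$, and a time derivative costs at most $C/d_\sigma^2$. On the factor $\chi$, each spatial derivative costs $C|\nu_x|/\delta_l\le C/d_l$, and a time derivative costs at most $C/\delta_l\le C/d_l^2$. This proves the third bound.

Let $\mathcal C$ be either the set of all elements or the set of all faces. Put
$$
\eta_{\mathcal C}^2=\sum_{\sigma\in\mathcal C}w_\sigma\|\bar r_\sigma\|_\sigma^2,\qquad\varphi=\sum_{\sigma\in\mathcal C}w_\sigma\varphi_\sigma.
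$$
The supports have bounded overlap, and $\varphi=w_\sigma\varphi_\sigma$ on each $\sigma\in\mathcal C$. Hence (4.6) gives
$$
\|\varphi\|_Z\lesssim\eta_{\mathcal C},\qquad
\eta_{\mathcal C}^2\lesssim\Big|\sum_{\sigma\in\mathcal C}\int_\sigma r_\sigma\varphi\Big|+\operatorname{osc}\cdot\eta_{\mathcal C}.
$$
If $\mathcal C$ is the set of elements, the last sum is $R(\varphi)$. This bounds the element part of $\eta$ as required.

If $\mathcal C$ is the set of faces, the sum equals $R(\varphi)-\sum_\tau\int_\tau r_\tau\varphi$. Since $w_l\delta_l^{1/2}=w_l^{1/2}d_l^2$ and $d_l\le d_\tau$ for adjacent $\tau$,
$$
\Big|\sum_\tau\int_\tau r_\tau\varphi\Big|
\lesssim\sum_l\sum_{\tau\text{ adjacent to }l}w_l^{1/2}\|\bar r_l\|_l\,d_\tau^2\|r_\tau\|_\tau
\lesssim\eta_{\mathcal C}\Big(\sum_\tau w_\tau\|r_\tau\|_\tau^2\Big)^{1/2}.
$$
The bound for the element part completes the proof. $\square$

We use the subscripts $y$ and $p$ for the quantities (4.2) and (4.3) belonging to the state and the co-state.

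**Theorem 4.1.** *Let the assumptions of Section 2 hold on a bounded Lipschitz polyhedron $\Omega\subset\mathbb R^n$, $n\le3$, and take an admissible family from Lemma 3.2 or Lemma 3.3. Let $(y,p,u)$ solve (2.1)–(2.3). Let $(y_h,p_h,u_h)$ be the solution of either scheme, or any other triplet satisfying (H). Then*
$$
\mathcal E=\zeta+\eta_y+\eta_p+\mu_y+\mu_p
$$
*satisfies*
$$
cE\le\mathcal E\le C\big(E+\operatorname{osc}_y+\operatorname{osc}_p\big). \tag{4.7}
$$
*The constants depend only on $\Omega$, $T$, $A$, $\|B\|$, the Lipschitz and monotonicity constants of $G'$ and $H'$, the chosen family, $m'$, and shape regularity.*

*Proof.* For each of the two linear equations, Lemmas 4.2–4.4 give
$$
\|z-z_h\|_Q\lesssim\mu+\eta,\qquad\mu\lesssim\|z-z_h\|_Q+\eta.
$$
Lemmas 4.2 and 4.5 give $\eta\lesssim\|z-z_h\|_Q+\operatorname{osc}$. Now (4.7) follows from Lemma 4.1. $\square$

**Remark 4.1.** The estimator of [15, Theorem 4.1] contains the same squared residual norms, with weights $h_\tau^2$ on elements and $h_l=\operatorname{diam}l$ on faces. Our weights are $h_\tau^4$ and at most $Ch_l^2$. Since $\operatorname{osc}\le\eta$, (4.7) gives $\mathcal E\lesssim E+\eta_y+\eta_p$. Hence, whenever the upper bound of [15] holds, $\mathcal E$ is at most a constant times the estimator there. Section 6 shows that it can be smaller by a factor of order $h$.

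## 5. An Algorithm for Evaluating the Estimator

A quasi-uniform simplicial mesh has about $h^{-n-1}$ elements, whereas $Q$ contains about $h^{-n-2}$ disjoint boxes of width $h$ and height $h^2$. Sampling $M_\psi$ box by box would thus be too expensive. Instead we use its piecewise polynomial structure.

Let $N$ be the number of elements, and put
$$
d=\min_\tau d_\tau,\qquad L=1+\max\big(0,\log_2(\rho_0/d)\big).
$$
We count operations in exact real arithmetic, including comparisons and the location of a point in a uniform grid.

**Theorem 5.1.** *Assume that the residuals $r_\sigma$ are polynomials of a fixed degree. Let the partition be of type (S), or of type (P) with $h_\tau^2\lesssim k_i$. Use the family of Lemma 3.2.*

*(a) If $\Omega$ is convex, then $\eta$ and $\mu$ can be computed with $O(NL^2)$ operations.*

*(b) If $n=2$, then $\eta$ and a number $\tilde\mu\ge0$ with $\eta+\tilde\mu\simeq\eta+\mu$ can be computed with $O(NL^C)$ operations, for a fixed exponent $C$.*

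*Proof.* The computation of $\eta$ takes $O(N)$ operations.

(a) Each cell has spatial diameter at most $Cd_\sigma$. At a level with $\rho_j>d_\sigma$ it therefore contributes to a bounded number of functions $M_\psi$. So there are $O(NL)$ contributing pairs $(\sigma,\psi)$.

For each pair, consider the measure on $[0,T]$ given by
$$
\phi\mapsto\int_\sigma r_\sigma(x,t)\psi(x)\phi(t).
$$
For an initial face it is a point mass at $0$, and for an interior face with $\nu_x=0$ it vanishes. Otherwise its density at time $t$ is the integral of $r_\sigma\psi$ over the section of $\sigma$ at that time, divided by $|\nu_x|$ if $\sigma$ is a face.

The spline grid cuts $\sigma$ into a bounded number of convex polytopes, each with a bounded number of vertices, on which $r_\sigma\psi$ is a polynomial. Between consecutive vertex times, the vertices of a section of such a polytope move affinely. The density thus consists of a bounded number of polynomial pieces of bounded degree, and it is computed in $O(1)$ operations.

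Group these measures by $\psi$, sort their breakpoints, and add them in one sweep. To the sum add its mirror image about $0$, and subtract its mirror image about $T$. If $U_\psi$ is a second primitive of the result, then
$$
M_\psi(s)=\rho_j^{-4}\big(U_\psi(s+\rho_j^2)-2U_\psi(s)+U_\psi(s-\rho_j^2)\big).
$$
Hence the functions $M_\psi$ have $O(NL)$ polynomial pieces in total, and their squares can be integrated exactly. Sorting costs $O(NL\log(2NL))$ operations. Each element has volume at least $cd^{n+2}$, so $\log N\lesssim L$. This proves (a).

(b) Only the corner functions need attention. On the support of the corner cutoff, $S$ can be approximated uniformly to accuracy $C2^{-3L}$ by a function with $O(L)$ polynomial pieces of degree $O(L)$. To see this, replace $S$ by zero on the square of half-width $2^{-6L}$ about the corner, and divide the rest of the sector into dyadic square annuli. The function $S$ is homogeneous and analytic away from the corner. Each annulus therefore splits into a fixed number of triangles on which its Taylor series converge at a uniform geometric rate.

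Let $\tilde\mu$ be given by (4.3) with this replacement. No continuity is needed, since (4.3) involves only the values of $\psi$. The procedure in (a) now takes $O(NL^C)$ operations.

The total measure of the faces is $O(d^{-1})$, and $w_l\gtrsim d^3$. Therefore
$$
\sum_\sigma\|r_\sigma\|_{L^1(\sigma)}\le\eta\Big(\sum_\sigma|\sigma|/w_\sigma\Big)^{1/2}\lesssim d^{-2}\eta.
$$
Each level has a bounded number of corner functions. Each of them changes by at most $C2^{-3L}\rho_j^{-1}$, and $|\beta_j|\lesssim\rho_j^{-2}$. It follows that
$$
|\tilde\mu-\mu|\lesssim\sum_{\rho_j>d}2^{-3L}\rho_j^{-1}d^{-2}\eta\lesssim2^{-3L}d^{-3}\eta\lesssim\eta.
$$
Thus $\eta+\tilde\mu\simeq\eta+\mu$. $\square$

The condition $h_\tau^2\lesssim k_i$ is needed only for this operation count. Theorem 4.1 holds without it.

## 6. An Example

We show that a nonlocal term is needed even when (2.4) is solved exactly. Take $\Omega_U=\Omega=(0,1)^n$, $T=1$, $A=I$, $B=I$, $y_0=0$, and
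$$
G(y)=\tfrac12\|y\|_Q^2,\qquad H(u)=\tfrac12\|u\|_Q^2,\qquad K=\{v\ge0\},\qquad0\in K^h.
$$
We use the Kuhn triangulation of the grid of cubes of side $h$ in $Q$, and any fixed degree $m\ge1$. Let $E(f)$ be the error of (2.4) for the right side $f$.

Fix $\Lambda>0$. We call an estimator $\Theta=(\sum_\tau\Theta_\tau^2)^{1/2}$ *local* if $\Theta_\tau$ depends on $f,y_h,p_h,u_h$ only through their restrictions to the $\Lambda h$-neighbourhood of $\tau$. Its dependence on these restrictions and on the mesh is arbitrary.

**Theorem 6.1.** *There are $c=c(n,m,\Lambda)>0$ and a sequence of mesh sizes $h\to0$ with the following property. Suppose that a local estimator satisfies*
$$
c_1\Theta(f)\le E(f)\le c_2\Theta(f)
$$
*for all elementwise polynomials $f$ of degree at most $m$, with $c_1,c_2>0$. Then $c_2/c_1\ge c/h$.*

*Proof.* Consider $\hat\omega=[0,1]^n\times[0,2]$ with the Kuhn triangulation of its two unit cubes. Let $\hat f$ be the function $1_{\{t>1\}}$ minus its $L^2(\hat\omega)$-projection onto the continuous piecewise polynomials of degree at most $m$. Then
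$$
(\hat f,1_{\{t>1\}})_{\hat\omega}=\|\hat f\|^2>0.
$$
Fix an integer $b>2\Lambda+4$. By density, there is a smooth $b$-periodic function $\chi(t)$ with $(\hat f,\chi)_{\hat\omega}>0$.

Let $1/h$ be a multiple of $12b$. For each $\mathbf x\in bh\mathbb Z^{n+1}\cap[\frac13,\frac23)^{n+1}$, place the copy $\hat f((\cdot-\mathbf x)/h)$ on $\mathbf x+h\hat\omega$. Let $f^+$ be the sum of these copies. Let $f^-$ be the same sum with the signs $+,-,-,+$ repeated along each row in the $x_1$ direction. The number of copies in a row is a multiple of four, and $\|f^\pm\|_Q\simeq1$.

Each copy is orthogonal to $W^h$. Hence the solution of (2.4) is $(0,0,0)$ for each of the right sides $f^+$, $f^-$ and $-f^-$. For these data, Lemmas 4.1 and 4.2 give
$$
E(f)\simeq\sup_{0\ne\varphi\in Z}\frac{(f,\varphi)_Q}{\|\varphi\|_Z}. \tag{6.1}
$$

Choose $v\in C_c^\infty(Q)$ equal to one on $[\frac13,\frac23]^{n+1}$, and put $\varphi=v\,\chi(t/h)$. Then $(f^+,\varphi)=(3b)^{-n-1}(\hat f,\chi)_{\hat\omega}$ and $\|\varphi\|_Z\lesssim h^{-1}$. By (6.1),
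$$
E(f^+)\gtrsim h. \tag{6.2}
$$

Next let $f^0$ be the sum of the first copies in all groups of four. For $\varphi\in Z$, the sign pattern produces a second difference in $x_1$:
$$
(f^-,\varphi)=\int_0^{bh}\!\!\int_0^{2bh}\big(f^0,\partial_{x_1}^2\varphi(\cdot+(s+s')\mathbf e_1)\big)\,ds\,ds'.
$$
Since $\Omega$ is convex, $\|\partial_{x_1}^2\varphi\|_Q\lesssim\|\varphi\|_Z$. Thus (6.1) gives
$$
E(f^-)+E(-f^-)\lesssim h^2. \tag{6.3}
$$

By the choice of $b$, the $\Lambda h$-neighbourhood of an element meets at most one copy. On that neighbourhood, $f^+$ coincides with $f^-$ or with $-f^-$. Consequently $\Theta(f^+)\le\Theta(f^-)+\Theta(-f^-)$. From (6.2) and (6.3) we obtain
$$
h\lesssim c_2\Theta(f^+)\le\frac{c_2}{c_1}\big(E(f^-)+E(-f^-)\big)\lesssim\frac{c_2}{c_1}h^2.\qquad\square
$$

For both $f^+$ and $f^-$, the estimator of [15, Theorem 4.1] equals $(\sum_\tau h_\tau^2\|f^\pm\|_\tau^2)^{1/2}\simeq h$. By (6.3), it overestimates $E(f^-)$ by a factor of at least $c/h$. With $m'\ge m$ the oscillation vanishes for these data, so Theorem 4.1 gives $\mathcal E\simeq E$ in both cases.
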